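# Zooming in Bandits with a Latent Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz bandit algorithm that knows the metric on the arms can zoom: its regret depends only on covering numbers of the near-optimal arms. We show that this guarantee can be recovered when the whole metric is latent. The learner plays $M$ tasks, each with $K$ arms and $T$ rounds, drawn from an unknown distribution. It is given no Lipschitz constant, embedding or dimension. We give a polynomial-time algorithm whose regret per task is, up to polylogarithmic factors, the zooming bound for a known metric plus $\sqrt{\bar zKT/M}$. Here $\bar z$ is the average covering number of the near-optimal arms of a single task. The extra term is necessary, even when all gaps are constant. For a latent Euclidean embedding with zooming dimension $\zeta$, the minimax regret per task is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT},\ T^{\frac{\zeta+1}{\zeta+2}}(1+K/M)^{\frac1{\zeta+2}}\Big\}\Big),$$
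and one algorithm attains it for every $\zeta$.

## I. Introduction

Continuity makes bandits with many arms tractable. If the mean rewards are Lipschitz in a known embedding into $[0,1]^D$, the regret need not grow with the number of arms [2]. Zooming algorithms achieve more [3], [4]. Their regret is of order $T^{(\zeta+1)/(\zeta+2)}$, where the dimension $\zeta\le D$ measures only the near-optimal arms and is often zero.

These guarantees require the metric, which applications rarely supply. Park, Shin, Jun and Ok [1] proposed to learn it from earlier tasks. They transfer one number, the Lipschitz constant. Their analysis assumes a known embedding, hyperparameters suited to the tasks, and enough samples of every arm in every past task. They leave open fully adaptive sequential transfer and transfer without the embedding.

We address both questions for independent tasks. The latent object is now an arbitrary metric on $K$ points, and every sample used to learn it counts towards the regret. Since $K$ may far exceed $T$, a task may see only a tiny fraction of the arms.

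Our main result is an instance-dependent regret bound that holds for every task distribution (Theorem 1). Both the cost of exploiting the metric and the cost of learning it are *local*. Neither involves a fine covering of the whole space, or the number of arms that are optimal in some task. Matching lower bounds (Theorem 2) give the minimax rate (Corollary 1). In particular, about $K$ tasks are as good as knowing the embedding.

**Related work.** Instance-dependent bounds for a known metric are developed in [2]–[5]. Within one task, it is possible to adapt to an unknown Lipschitz constant under extra regularity [6], or to unknown distances in a given taxonomy [7]. Full adaptation to smoothness is impossible [8]. All of these works are given coordinates or a hierarchy on the arms. Wanigasekara and Yu [9] learn similarities between arms, but they observe contexts that lie in a known metric space.

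Transfer has been studied for finitely many task types [10] and from logged samples [11]. The closest work in the sequential setting assumes a small common set of optimal arms [12]. Related contextual models assume few types of users [13], [14], or a reward matrix of low rank [15]. These assumptions are global. When a small set of good arms is obtained by discretizing a Lipschitz problem, the ambient dimension $D$ enters the exponent of $T$.

As an example, let each task be a cone $\mu(i)=1-\|x(i)-x(j)\|/\sqrt D$ around a random arm $j$. Every arm may be optimal in some task. Discretization gives $T^{(D+1)/(D+2)}$ per task even if the grid is known. Our bound is $\tilde O(\sqrt{T(1+K/M)})$ for every fixed $D$.

We use clustering by exponential shifts, due to Miller, Peng and Xu [16], with the overlap bound of [17]. Electing leaders with doubling probabilities is a standard device in distributed computing. Our lower bounds adapt the argument of [18] and the idea behind apple tasting [19].

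## II. Preliminary

### A. Lipschitz bandit model

A task is a vector $\mu\in[0,1]^K$, where $K\ge2$. Pulling arm $i$ returns a Bernoulli reward of mean $\mu(i)$. Write $\mu_*=\max_i\mu(i)$, and call $\mu_*-\mu(i)$ the *gap* of $i$. The regret of a task is the sum of the gaps of its $T$ pulls. Let $\Delta_\mu$ be the difference between the two largest coordinates of $\mu$, which is zero if they tie.

For a pseudometric $d$ on $[K]$, let
$$\Phi(d)=\{\mu:\ |\mu(i)-\mu(j)|\le d(i,j)\ \text{ for all } i,j\}.$$
The structure in [1] is the case $d(i,j)=L\|x(i)-x(j)\|$.

Throughout, $\ell=\lceil C_0\log(2KMT)\rceil$ for a large absolute constant $C_0$, and $\lambda=\ell^{11}$. The notation $\tilde O$ hides a fixed power of $\ell$.

### B. Regret with a known metric

Let $z_\mu(g)$ be the least number of sets of diameter at most $g/\lambda$ that cover the arms of gap at most $g$. For a resolution $\delta\in(0,1]$, define the *zooming bound*
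$$\Gamma(\mu,\delta)=\delta T\,\mathbb 1\{\Delta_\mu<\delta\}+\sup_{\delta\le g\le1}\frac{z_\mu(g)}g .$$

This is the usual form of the regret bound for a learner that knows $d$ and eliminates arms on successively finer nets. We cover the entire near-optimal set, as in [4], whereas [3] covers only the arms with gap of order $g$. Both papers use a constant in place of $\lambda$. For an embedding in $\mathbb R^D$, that difference costs a factor of at most $\lceil\lambda\sqrt D\rceil^D$, which is polylogarithmic for fixed $D$.

We also use MOSS [20], which has regret $O(\sqrt{KT})$ on any task with at most $K$ arms and at most $T$ rounds.

### C. Impact of an incorrect metric

A natural plan is to cluster the arms hierarchically and zoom on the resulting tree. Three kinds of error stand in the way.

(i) A cluster may hide many arms that each deviate from it only rarely. Together they can spoil most tasks, so accuracy for each arm separately is not enough.

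(ii) Similar arms may be placed in different clusters. This fragmentation compounds from level to level.

(iii) A task that has lost its best arm zooms in on the wrong region, whose covering numbers are not controlled by $z_\mu$. The learner cannot recognize such tasks, and they can absorb the samples meant for the others.

The algorithm below certifies clusters as a whole, splits them at random, and limits the influence of each task.

## III. Main Results

### A. Transfer learning model

Tasks $\mu_1,\dots,\mu_M$ are drawn independently from an unknown distribution $P$ and played in sequence. The learner knows only $K$, $M$ and $T$. Let $\bar R$ be its expected total regret divided by $M$.

**Theorem 1.** *There is a polynomial-time algorithm with the following property. Let $P$ be supported on $\Phi(d)$ for some pseudometric $d$, and let $\mu\mapsto\delta(\mu)\in(0,1]$ be measurable. Put*
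$$\bar\Gamma=\mathbb E\,\Gamma(\mu,\delta(\mu)),\qquad \bar z=\mathbb E\sup_{\delta(\mu)\le g\le1}z_\mu(g).$$
*Then*
$$\bar R=\tilde O\Big(\bar\Gamma+\min\Big\{\sqrt{\bar zKT/M},\ \sqrt{KT}\Big\}\Big).$$

The algorithm depends on neither $d$ nor $\delta$, so the bound holds for the best choice of both. Every $P$ qualifies, with $d(i,j)=\operatorname{ess\,sup}|\mu(i)-\mu(j)|$.

**Remark 1 (Scale-free regret).** In the structure of [1], suppose $\Delta_\mu\ge\Delta$ for all tasks. Taking $\delta=\Delta$ gives
$$\bar R=\tilde O\big(z/\Delta+\sqrt{zKT/M}\big),\qquad z=\lceil\lambda L\sqrt D/\Delta\rceil^D .$$
Once $M\ge KT$, this depends on $K$, $M$ and $T$ only through logarithms. No knowledge of $L$, $D$ or $x$ is needed.

### B. Extracting the metric

Training uses *batches* of $n$ new tasks and a trial budget $u\ge1$. Set
$$g_k=\ell^{-7k},\quad H=2\ell^3,\quad \varepsilon_k=\frac{g_k}{8H+8},\quad Q_k=\frac{T\varepsilon_k^2}{54\ell^2},\quad b_k=\frac{un\,g_k}{K}.$$
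The levels are $k=1,\dots,\bar k$, where $\bar k\le\ell$ is the first index with $Q_{\bar k}<1$.

To *measure* arm $i$ at level $k$ is to pull it $\lceil8\ell/\varepsilon_k^2\rceil$ times and record the average $y(i)$. If the same measurement is requested twice, it is reused.

**The tree.** Training produces nested partitions $\mathcal C_0=\{[K]\},\mathcal C_1,\dots$, whose members are called *groups*. Each $C\in\mathcal C_{k-1}$ has a stage number $s(C)\ge0$ and sampling rates $\gamma_{C,s}\in(0,1]$ for $s\le s(C)$. We write $\gamma_C=\gamma_{C,s(C)}$. The number $2^{s(C)}$ plays the role of an estimated covering number of $C$.

Each child of $C$ has a *center*, which is an arm of $C$. Let $c(i)$ be the center of the child containing $i$. We say that $C$ *errs* on a task if
$$|y(i)-y(c(i))|>(2H+1)\varepsilon_k\quad\text{for some }i\in C.\tag{1}$$
For an arm that is not measured, $y(i)$ denotes the value that a measurement would have returned.

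**The descent.** At level $k$, a task *visits* a family $\mathcal V\subseteq\mathcal C_{k-1}$ and may also hold some *loose* arms. The loose arms and the arms of visited groups are its *survivors*. Initially $\mathcal V=\{[K]\}$ and no arm is loose. Define
$$\mathcal V_s=\{C\in\mathcal V:s(C)\ge s\},\qquad a_s=2^s|\mathcal V_s|,\qquad w_s=6\ell a_s+\sum_{C\in\mathcal V_s}\gamma_{C,s}|C|.$$
Let $W$ be $\sum_sw_s$ plus the number of loose arms. Level $k$ has four steps.

1. If one arm survives, play it until the end. Otherwise the task *enters* level $k$.
2. Make a *size exit* if some $a_s>b_k$, or if the task has earlier opened a group with $2^{s(C)}>b_k$. Otherwise, make a *time exit* if $W>Q_k$. After either exit, run MOSS on the survivors.
3. Measure the loose arms, the centers of the children of visited groups, and all arms of visited groups with $\gamma_C=1$. If a visited group with $\gamma_C=1$ errs, *open* it: remove it from $\mathcal V$ and make its arms loose.
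4. Score each child of a group in $\mathcal V$ by the measurement of its center. Score each loose arm by its own measurement. Keep the children and loose arms whose score is within $g_k/2$ of the best.

**Training level $k$.** A training task runs the descent until it enters level $k$. If it would stop or exit earlier, its training ends at that point.

There are stages $s=0,\dots,\lceil\log_2K\rceil$. A group of $\mathcal C_{k-1}$ is *active* until a split of it is accepted, so $\mathcal V_s$ is known when stage $s$ begins. A task is *eligible* in stage $s$ if it enters level $k$ with $a_s\le b_k$. It is *retained* if also $w_s\le Q_k$.

The following steps run for all active groups $C$ in parallel, on shared batches. To *audit* $C$ is to select each of its arms independently with probability $\gamma_{C,s}$ and measure the selected arms.

- **Count.** In one batch, let $m_C$ be the number of eligible tasks that visit $C$. Set $\gamma_{C,s}=\min\{1,b_k/m_C\}$, which is $1$ if $m_C=0$.

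- **Link.** Start with no leaders, no edges, and all arms of $C$ *unsettled*. In round $t=1,\dots,\lceil\log_2K\rceil$, each unsettled arm independently becomes a *leader* with probability $\min\{1,2^t/K\}$. If there are now more than $5\ell2^s$ leaders, abandon $C$ for this stage.

  Otherwise use a new batch, in which each retained task visiting $C$ measures the leaders and audits $C$. For a leader $j$, let $X_\tau(i,j)$ count the tasks of this batch in which $i$ is selected and $|y(i)-y(j)|>\tau$. Declare $i$ settled if $X_{\varepsilon_k}(i,j)=0$ for some leader $j$. Join $i$ and $j$ by an edge if $X_{2\varepsilon_k}(i,j)\le3\ell$.

- **Split.** Give the leaders independent exponential shifts $\xi_j$ of mean $\ell^2$. Let $c(i)$ be the leader that maximizes $\xi_j-\operatorname{dist}(i,j)$, where $\operatorname{dist}$ is the graph distance. Arms with the same $c(i)$ form a proposed child.

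- **Certify.** Start with no *marks*, and process a new batch in order. Each retained task visiting $C$ measures the leaders and marks, and audits $C$. Suppose every mark has $|y(i)-y(c(i))|\le2H\varepsilon_k$, but some selected arm satisfies (1). Then one such arm becomes a mark. If the number of marks exceeds $\ell2^s$, abandon $C$ for this stage. If the batch ends without this happening, accept the split and set $s(C)=s$.

In the last stage neither cap can be exceeded, so every group is split.

**Choosing the budget.** After training level $k$, compute
$$\sigma_k=\sum_{C\in\mathcal C_{k-1}:\ \gamma_C<1}\frac{2^{s(C)}}{n\gamma_C}.$$
In one more batch, record the fraction $\chi_k$ of tasks that make a size exit at level $k$. With $h_k=\min\{g_{k-1}T,\sqrt{KT}\}$, the level *passes* if
$$g_{k-1}T\sigma_k+h_k\chi_k\le u.\tag{2}$$

The procedure $\mathrm{Train}(n)$ tries $u=1,2,4,\dots$ in turn. When a level fails, it discards the tree and doubles $u$. When all levels pass, it returns the descent on that tree. If $u$ exceeds $\sqrt{KT}$, it returns MOSS. All of this fits in a fixed schedule of $\ell^4$ batches, some of which may be idle.

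**The algorithm.** Epoch $e=0,1,\dots$ consists of $\ell^42^e$ tasks. Each task first plays its part in $\mathrm{Train}(2^e)$, cut off at $T/2$ pulls. In its remaining rounds it runs, from scratch, the policy returned in the previous epoch. In epoch $0$ that policy is MOSS. Every step takes time polynomial in $K$, $M$ and $T$.

### C. Lower bound on the cost of transfer

Write $\kappa=1+K/M$.

**Theorem 2.** *The following hold for every algorithm.*

*(a) Let $N\ge2$ and $0<\varepsilon\le\frac1{24}\min\{1,\sqrt{K/T},\sqrt{N\kappa/T}\}$. There is a distribution on at most $N$ tasks of the form $\mu^j(i)=\frac12+\varepsilon\mathbb 1\{i=j\}$ for which $\bar R\ge\varepsilon T/8$.*

*(b) Let $1\le N\le K/2$. There is a distribution with $\Delta_\mu\ge1/4$ and $z_\mu(g)\le N+2$, for all tasks $\mu$ and all $g$, for which*
$$\bar R\ge\tfrac1{64}\min\big\{T,\ K,\ \sqrt{NKT/M}\big\}.$$

The proof is in Appendix B. On the instances of (b), Theorem 1 with $\delta=1/4$ gives $\tilde O(N+\sqrt{NKT/M})$. Its transfer term is therefore tight even for constant gaps.

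Now fix $D$, $L\ge1$, $\zeta\in[0,D]$ and $c_0\ge(3\sqrt D)^D$. Let $\mathcal P_\zeta$ be the class of distributions with the following two properties.

- The distribution is supported on $\Phi(d)$, where $d(i,j)=L\|x(i)-x(j)\|$ for some embedding $x$ into $[0,1]^D$.
- For every task and every $g\in(0,1]$, the arms of gap at most $g$ can be covered by at most $c_0g^{-\zeta}$ sets of diameter at most $g$.

**Corollary 1.** *Up to a factor $\ell^{O(D)}$ and constants depending on $(D,\zeta,c_0)$, the minimax value of $\bar R$ over $\mathcal P_\zeta$ is*
$$\min\Big\{T,\ \sqrt{KT},\ T^{\frac{\zeta+1}{\zeta+2}}\kappa^{\frac1{\zeta+2}}\Big\}.$$
*The algorithm of Theorem 1 attains this rate for all these classes at once.*

The proof is in Appendix C.

### D. Proof of Theorem 1

**Conventions.** Let $X$ be a sum of adapted $[0,1]$-valued variables, and let $m$ be the sum of their conditional means. The supermartingales $e^{X-(e-1)m}$ and $e^{(1-1/e)m-X}$ show that
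$$X\le2m+\ell\quad\text{and}\quad m\le2X+\ell\tag{3}$$
with probability at least $1-2e^{-\ell/2}$.

Draw all potential measurements in advance, and clip each level-$k$ measurement to $\mu(i)\pm\varepsilon_k/4$. By Hoeffding's inequality, clipping changes a given measurement with probability at most $2e^{-\ell}$. We analyze the clipped process, in which the tasks together with their measurements are still i.i.d.

The number of exceptional events below is polynomial in $KMT\ell$. Each has probability $e^{-\Omega(\ell)}$, and all quantities whose expectations we take are polynomially bounded. For large $C_0$ these events contribute negligibly, and we omit them.

A *cell* of level $k$ is a set of diameter at most $\varepsilon_k/2$. On every task, two arms of a cell satisfy
$$|y(i)-y(i')|\le\varepsilon_k.\tag{4}$$
For $C\in\mathcal C_{k-1}$, let $N(C)$ be the least number of level-$k$ cells that cover $C$. A *fresh* task is one that is independent of the training. The key step is the following lemma, proved in Appendix A.

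**Lemma 1.** *Condition on the training of the levels before $k$, and let $C\in\mathcal C_{k-1}$.*

*(i) We have $2^{s(C)}\le2N(C)$.*

*(ii) Given the trained level, the probability that a fresh task visits $C$, is retained in stage $s(C)$, and makes $C$ err is at most $20\ell^5\,2^{s(C)}/(n\gamma_C)$.*

*(iii) A fixed level-$k$ cell $B\subseteq C$ meets at most $1+3/\ell$ children of $C$ in expectation.*

Step 3 of the descent makes at most $W\le Q_k$ measurements. By (3), a retained training task makes at most $3w_s\le3Q_k$ measurements at the level being trained. Each level therefore uses at most $T/(2\ell)$ pulls. Thus training is not cut off, and the descent fits in the remaining rounds.

In Steps 1–4 we fix $n$ and $u$. For the analysis, imagine that all levels are trained even if a test fails.

**Step 1: elimination.** A task has a *fault* at level $k$ if it reaches step 3 of the descent and a visited group with $\gamma_C<1$ errs. Without a fault, every survivor's score is within $(2H+2)\varepsilon_k=g_k/4$ of its mean.

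By induction, a task with no fault before level $k$ has an optimal survivor at that level, and all its survivors have gap at most $g_{k-1}$. Only survivors are pulled. All its subsequent pulls therefore cost at most $g_{k-1}T$ in total, whatever happens later.

Let $p_k$ be the probability, over the training and a fresh task, of a fault at some level up to $k$, and let $p_0=0$. A task that reaches step 3 is retained in every stage. Lemma 1(ii) thus bounds the probability of a fault at level $k$, given the tree, by $20\ell^5\sigma_k$. Hence
$$p_k\le p_{k-1}+20\ell^5\,\mathbb E\sigma_k.\tag{5}$$

A task is *regular* at level $k$ if it enters that level with no earlier fault and $g_{k-1}\ge\delta(\mu)$. Let $\pi_k$ be the probability that it enters with no earlier fault and is not regular. Such a task has at least two survivors, so $\Delta_\mu\le g_{k-1}<\delta(\mu)$. Therefore
$$g_{k-1}T\pi_k\le\bar\Gamma.\tag{6}$$

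**Step 2: the visited groups are simple.** Let $N_k=\sum_{C\in\mathcal V}N(C)$, where $\mathcal V$ is the family visited at level $k$. Lemma 1(i) gives $a_s\le2N_k$ for every $s$.

Condition on the fresh task's mean $\mu$. Cover its arms of gap at most $g_{k-1}$ by $z_\mu(g_{k-1})$ sets of diameter at most $g_{k-1}/\lambda\le\varepsilon_k/2$. These sets are cells at every level up to $k$, and they are independent of the tree. By Lemma 1(iii), each meets at most $(1+3/\ell)^{k-1}\le e^3$ groups of $\mathcal C_{k-1}$ in expectation.

If the task is regular, these sets cover all visited groups. Then $N_k$ is at most the number of pairs formed by one of the sets and a group that it meets. It follows that
$$\mathbb E[N_k;\ \text{regular at level }k]\le e^3\min\{\bar z,\ g_{k-1}\bar\Gamma\}.\tag{7}$$

**Step 3: large budgets pass the test.** A group with $\gamma_C<1$ and $s(C)=s$ contributes $2^sm_C/(nb_k)$ to $\sigma_k$. Stage $s$ therefore contributes at most the average, over its Count batch, of $(a_s/b_k)\mathbb 1\{\text{eligible}\}$. This variable is at most $\min\{1,2N_k/b_k\}$. The cap at $1$ is what limits the influence of tasks that have had a fault.

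A size exit at level $k$ implies $2N_{k'}>b_k$ for some $k'\le k$. Also, a task that is regular at level $k$ is regular at all earlier levels. By (7) and Markov's inequality,
$$\max\{\mathbb E\sigma_k,\ \mathbb E\chi_k\}\le\ell\big(p_{k-1}+\pi_k+2e^3\bar z/b_k\big).\tag{8}$$

Put $Y=\bar\Gamma+\bar zKT/(un)$. Since $1+20\ell^6\le\ell^7=g_{k-1}/g_k$, inequalities (5), (6) and (8) give
$$g_kTp_k\le g_{k-1}Tp_{k-1}+\tilde O(Y).$$
There are at most $\ell$ levels, so $g_kTp_k=\tilde O(Y)$ for all $k$. By (6) and (8), the left side of (2) then has expectation $\tilde O(Y)$. Markov's inequality and a union bound over the levels yield
$$u\,\mathbb P(\text{budget }u\text{ fails})\le\min\{u,\tilde O(Y)\}=\tilde O\big(\bar\Gamma+\sqrt{\bar zKT/n}\big).\tag{9}$$

**Step 4: regret for a given budget.** We bound the regret of the training part of a task. We also bound the regret of the descent on the event that this tree is returned. In both cases, every level that the task completes has passed (2).

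*Faults and tasks that are not regular.* Given the tree, a first fault at a passed level $k$ contributes at most $20\ell^5\sigma_kg_{k-1}T\le20\ell^5u$. Tasks that enter a level with no earlier fault and are not regular contribute at most $\bar\Gamma$ per level, by (6). A task with no fault and a single survivor has no further regret. It remains to treat regular tasks.

*Measurements.* Fix a stage $s$, and condition on the history before it. Let $q_C$ be the probability that a task is eligible and visits the active group $C$. If $b_k<1$, then $q_C=0$. Otherwise $\gamma_{C,s}\le2b_k/(m_C+1)$, where $m_C\sim\mathrm{Bin}(n,q_C)$. Since $q_C\,\mathbb E[1/(m_C+1)]\le1/n$, in both cases
$$q_C\,\mathbb E\gamma_{C,s}\le2b_k/n .$$
The groups are disjoint, so (7) gives
$$\mathbb E[w_s;\ \text{regular, eligible}]\le12e^3\ell\,g_{k-1}\bar\Gamma+2Kb_k/n=\tilde O\big(g_k(\bar\Gamma+u)\big).\tag{10}$$

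If there is no size exit at level $k$, every loose arm comes from an opened group with $\gamma_C=1$ and $2^{s(C)}\le b_k$. By Lemma 1(ii), each such group is opened with probability at most $20\ell^5b_k/n$. Summing over groups and earlier levels, the expected number of these loose arms is at most $20\ell^6Kb_k/n$. Thus
$$\mathbb E[W;\ \text{regular, no size exit}]=\tilde O\big(g_k(\bar\Gamma+u)\big).\tag{11}$$
One measurement by a regular task costs $\tilde O(1/g_k)$ in regret. By (10) and (11), all such measurements cost $\tilde O(\bar\Gamma+u)$.

*Exits.* These cost nothing during training. In the descent, an exit by a regular task costs $O(h_k)$. Since $h_k/Q_k=\tilde O(1/g_k)$, Markov's inequality and (11) bound the cost of time exits by $\tilde O(\bar\Gamma+u)$.

By (3), the probability of a size exit, given the tree, is at most $2\chi_k+\ell/n$. At a passed level, size exits therefore cost $O(u+\ell\sqrt{KT}/n)$.

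Altogether, both regrets are $\tilde O(\bar\Gamma+u+\sqrt{KT}/n)$.

**Step 5: summing.** Whether a budget is tried is independent of the run with that budget. There are at most $\ell$ budgets, and $2u$ is reached only if $u$ fails. By (9), the expected sum of the budgets reached is $\tilde O(\bar\Gamma+\sqrt{\bar zKT/n})$. This sum is also at most $4\sqrt{KT}$. If MOSS is returned, its regret is $O(u)$ for the last budget reached.

Combining this with Step 4, each training part in $\mathrm{Train}(n)$, and the returned policy, has expected regret
$$\tilde O\Big(\bar\Gamma+\min\big\{\sqrt{\bar zKT/n},\ \sqrt{KT}\big\}\Big).$$
Epoch $e\ge1$ has $\ell^42^e$ tasks, and this bound applies to them with $n\ge2^{e-1}$. The runs of MOSS in epoch $0$ cost $\tilde O(\sqrt{KT})$ in total. Summing over the epochs, for which $2^e\le M$, and dividing by $M$ proves the theorem. ∎

## IV. Conclusion

A latent metric can be learned from the bandit feedback of successive tasks. The cost is governed by the same local covering numbers as zooming itself. The resulting rates are minimax optimal up to polylogarithmic factors and need no structural parameter.

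Two limitations remain. The logarithmic factors are large, so the theorem does not recover the exact asymptotic constant that [1] approaches with a known embedding. The proof also relies on independent tasks. Whether the same local bound holds for an adversarial sequence of tasks is open.

## References

[1] H. Park, S. Shin, K.-S. Jun, J. Ok, "Transfer learning in bandits with latent continuity," arXiv:2102.02472, 2021.

[2] S. Magureanu, R. Combes, A. Proutiere, "Lipschitz bandits: Regret lower bound and optimal algorithms," COLT, 2014.

[3] R. Kleinberg, A. Slivkins, E. Upfal, "Bandits and experts in metric spaces," J. ACM, 2019.

[4] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári, "X-armed bandits," JMLR, 2011.

[5] M. Potfer, V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[6] S. Bubeck, G. Stoltz, J. Y. Yu, "Lipschitz bandits without the Lipschitz constant," ALT, 2011.

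[7] A. Slivkins, "Multi-armed bandits on implicit metric spaces," NeurIPS, 2011.

[8] A. Locatelli, A. Carpentier, "Adaptivity to smoothness in X-armed bandits," COLT, 2018.

[9] N. Wanigasekara, C. L. Yu, "Nonparametric contextual bandits in metric spaces with unknown metric," NeurIPS, 2019.

[10] M. G. Azar, A. Lazaric, E. Brunskill, "Sequential transfer in multi-armed bandit with finite set of models," NeurIPS, 2013.

[11] A. Prevost, T. Mathieu, W. Radji, O.-A. Maillard, "Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds," arXiv:2610.21582, 2026.

[12] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh, "Non-stationary bandits and meta-learning with a small set of optimal arms," arXiv:2202.13001, 2022.

[13] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári, "Context-lumpable stochastic bandits," NeurIPS, 2023.

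[14] C. Lu, Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258, 2026.

[15] Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere, "Low-rank bandits via tight two-to-infinity singular subspace recovery," ICML, 2024.

[16] G. L. Miller, R. Peng, S. C. Xu, "Parallel graph decompositions using random shifts," SPAA, 2013.

[17] G. L. Miller, R. Peng, A. Vladu, S. C. Xu, "Improved parallel algorithms for spanners and hopsets," SPAA, 2015.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[19] D. P. Helmbold, N. Littlestone, P. M. Long, "Apple tasting," Information and Computation, 2000.

[20] J.-Y. Audibert, S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

## Appendix A. Proof of Lemma 1

Fix a stage $s$ in which $C$ is active, and condition on the history through its Count step. Write $\gamma=\gamma_{C,s}$ and $\varepsilon=\varepsilon_k$. Let $E$ be the event that a fresh task is retained and visits $C$. The rule defining $E$ does not change during the rest of the stage. Put
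$$e_\tau(i,j)=\mathbb P\big(E,\ |y(i)-y(j)|>\tau\big).$$
In each Link round, $X_\tau(i,j)$ is binomial with mean $n\gamma e_\tau(i,j)$. We apply (3) to all these counts.

**The graph.** Suppose the Link step is completed. Then every arm is settled, because a leader settles itself and the last round elects all unsettled arms. By (3), every edge satisfies
$$e_{2\varepsilon}(i,j)\le7\ell/(n\gamma).\tag{12}$$

Moreover, *every cell $B\subseteq C$ lies within graph distance $1$ of a single leader.* To see this, take $i\in B$, and consider a round and a leader $v$ with $X_\varepsilon(i,v)=0$. Then $n\gamma e_\varepsilon(i,v)\le\ell$. For every $i'\in B$, (4) gives $e_{2\varepsilon}(i',v)\le e_\varepsilon(i,v)$. Hence $X_{2\varepsilon}(i',v)\le3\ell$ in that round, and $i'$ is joined to $v$.

**The shifts.** Except with probability $Ke^{-\ell}$, all shifts are at most $\ell^3$. Every arm is within distance $1$ of a leader, so
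$$\operatorname{dist}(i,c(i))\le\ell^3+1\le H.\tag{13}$$

For a leader $v$, let $F_v$ count the leaders $j$ whose value $\xi_j-\operatorname{dist}(v,j)$ is within $2$ of the maximum. By the triangle inequality, every arm within distance $1$ of $v$ chooses one of these leaders. A cell within distance $1$ of $v$ therefore meets at most $F_v$ proposed children.

We bound $F_v$ as in [17]. Condition on the $(t+1)$-st largest value and on which $t$ leaders exceed it. By memorylessness, their excesses are independent, and each stochastically dominates an exponential variable of mean $\ell^2$. The event $F_v\ge t+1$ requires all $t$ excesses to be at most $2$. Thus
$$\mathbb P(F_v\ge t+1)\le(2/\ell^2)^t.\tag{14}$$

**Proof of (iii).** By (14), $\mathbb E(F_v-1)\le3/\ell^2$ for each proposed split. The accepted split is one of at most $\ell$ proposals. The expected number of its children that meet $B$ is therefore at most $1+\ell\cdot3/\ell^2$.

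**Proof of (i).** It suffices to show that $C$ is not abandoned when $N(C)\le2^s$. Fix a partition of $C$ into $N(C)$ cells.

Once a cell contains a leader, (4) settles all its arms in that round. So a cell elects leaders in at most one round. Let $\eta_t$ be the conditional expected number of leaders that it elects in round $t$. Then $\eta_1\le2$ and $\eta_{t+1}\le2\eta_t$. If it elects nobody in round $t$, then $\eta_t\le\ell$ by (3). In the round in which it does elect, the mean is thus at most $2\ell$, and (3) allows at most $5\ell$ leaders. The cap on leaders is respected.

Next, two marks cannot share both a cell and a center. If they did, then by (4) the earlier mark would differ from that center by more than $2H\varepsilon$ on the task that created the later mark. The marking rule forbids this. By (14), each cell meets at most $\ell$ proposed children, apart from an exceptional event. So there are at most $\ell N(C)$ marks, and the second cap is respected.

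**Proof of (ii).** Suppose the split is accepted in this stage, so there are at most $\ell2^s$ marks. Call a task *flagged* if some mark $i$ has $|y(i)-y(c(i))|>2H\varepsilon$.

By (13), each mark is joined to its center by a path of at most $H$ edges. Applying (12) to these edges gives, for the final set of marks,
$$\mathbb P(E,\ \text{flagged})\le\ell2^s\cdot\frac{7H\ell}{n\gamma}=\frac{14\ell^52^s}{n\gamma}.$$

Let $r_t$ be the probability that a fresh task satisfies $E$, makes $C$ err, and is not flagged by the marks present before task $t$ of the Certify batch. Marks are only added, so $r_t$ is nonincreasing. Given the past, task $t$ creates a mark with probability at least $\gamma r_t$. By (3),
$$n\gamma\,r_{n+1}\le\sum_{t=1}^n\gamma r_t\le2\ell2^s+\ell .$$
Adding the two bounds proves (ii). ∎

## Appendix B. Proof of Theorem 2

**Part (a).** We recall the argument of [18]. Let $j$ be uniform on $K'\ge2$ arms, and let $\mu^j$ be played for $\tau$ rounds, where $\varepsilon\le\frac18\min\{1,\sqrt{K'/\tau}\}$. Compare with the task whose means all equal $1/2$. Since $\mathrm{KL}(\frac12\|\frac12+\varepsilon)\le4\varepsilon^2$, Pinsker's and Jensen's inequalities bound the expected number of pulls of $j$ by
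$$\tau/K'+\tau\sqrt{2\varepsilon^2\tau/K'}\le3\tau/4 .$$
The expected regret is therefore at least $\varepsilon\tau/4$.

Suppose $K\le M$, so that $\kappa\le2$. Let $P$ be uniform on $\mu^1,\dots,\mu^{K'}$, where $K'=\min\{N,K\}$. Since $\min\{K,N\kappa\}\le2K'$, the bound applies to each task with $\tau=T$.

Suppose instead $K>M$, and put $N'=\min\{N,M\}$. Draw $j_1,\dots,j_{N'}$ independently and uniformly from $[K]$. Each task receives an independent uniform label $h\in[N']$ and has means $\mu^{j_h}$. Reveal all labels to the learner in advance.

The $M_h$ tasks with label $h$ form one problem of the above kind, with $K'=K$ and $\tau=M_hT$. The other tasks carry no information about $j_h$. Since $\min\{K,N\kappa\}\le2KN'/M$, the bound applies whenever $M_h\le4M/N'$.

The label of a given task is shared by at most $1+M/N'\le2M/N'$ tasks in expectation. So this condition holds for that label with probability at least $1/2$. The expected total regret is at least $\varepsilon MT/8$, and some fixed choice of $j_1,\dots,j_{N'}$ attains it.

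**Part (b).** Let $\nu$ have mean $1/2$ on arm $1$ and mean $1/4$ elsewhere. Let $\nu^j$ be obtained by raising arm $j\ne1$ to $3/4$.

For $S\subseteq\{2,\dots,K\}$ with $|S|\le N$, and for $\phi\le1/(2N)$, let $P_S$ give mass $\phi$ to each $\nu^j$ with $j\in S$, and the remaining mass to $\nu$. All arms outside $S\cup\{1\}$ can be placed at one point, so $z_\mu\le N+2$. Also $\Delta_\mu=1/4$.

Let $A$ be the supremum of the algorithm's expected total regret over this family. If $A>KM/64$, we are done. Otherwise set
$$\phi=\min\{1/(2N),\ K/(64A)\}.$$
Choose $S$ uniformly among the sets of size $N$, and choose $j$ uniformly in $S$. Couple the run under $P_S$ with a reference run under $P_{S\setminus\{j\}}$, in which the tasks of type $j$ are replaced by $\nu$. The two runs agree until a task of type $j$ pulls arm $j$.

Let $q_m$ be the probability that task $m$ pulls $j$ in the reference run. Given $S\setminus\{j\}$, arm $j$ is uniform among $K-N\ge K/2$ arms. Each of them has gap at least $1/4$ throughout that run. Hence $\sum_mq_m\le8A/K$.

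Given the reference run, a task equal to $\nu$ has type $j$ with probability at most $2\phi$. So task $m$ has type $j$ and pulls $j$ in the reference run with probability at most $2\phi q_m$. The type of task $m$ is also independent of the earlier tasks. Under $P_S$, the expected number of tasks of type $j$ that never pull $j$ is therefore at least
$$\sum_{m=1}^M\Big[\phi\Big(1-2\phi\sum_{m'<m}q_{m'}\Big)-2\phi q_m\Big]\ \ge\ \frac{3\phi M}4-\frac{\phi M}4=\frac{\phi M}2 .$$
Each such task has regret at least $T/4$. Summing over $j\in S$ gives $A\ge N\phi MT/8$. Thus $A\ge MT/16$ or $A^2\ge NKMT/512$, and the claim follows. ∎

## Appendix C. Proof of Corollary 1

Put $\delta=\min\{1,(\kappa/T)^{1/(\zeta+2)}\}$. The claimed rate equals $T\min\{\delta,\sqrt{K/T}\}$.

**Upper bound.** The bound $T$ is trivial. If $K\le T$, use the resolution $\sqrt{K/T}$ and the bound $z_\mu\le K$ in Theorem 1 to get $\tilde O(\sqrt{KT})$.

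If $\kappa\le T$, use the resolution $\delta$ and the bound $z_\mu(g)\le c_0\lceil\lambda\sqrt D\rceil^Dg^{-\zeta}$. Up to the stated factors, Theorem 1 gives
$$\delta T+\delta^{-\zeta-1}+\sqrt{\delta^{-\zeta}KT/M}\le3\delta T.$$

**Lower bound.** By rescaling the embedding, we may take $L=1$. For $\zeta>0$, let $r=2^{-D/\zeta}\le1/2$, and let $J\ge2$ be the least integer with $r^J\le\delta$. Consider the points
$$\sum_{t=1}^J(1-r)r^{t-1}\omega_t,\qquad \omega_t\in\{0,1\}^D .$$
There are $r^{-\zeta J}$ of them, they lie in $[0,1]^D$, and they are $r^J$-separated. For each $t\ge0$ they are covered by $r^{-\zeta t}$ cubes of side $r^t$. Hence they are covered by at most $c_0g^{-\zeta}$ sets of diameter at most $g$, for every $g\le1$. For $\zeta=0$, take three points at mutual distances at least $1/2$.

In both cases we have $N+1$ points with separation $\Omega(\delta)$, where $N\ge2$ and $N=\Omega(\delta^{-\zeta})$. Also $\sqrt{\delta^{-\zeta}\kappa/T}\ge\delta$. Theorem 2(a) therefore applies with $\varepsilon=c\min\{\delta,\sqrt{K/T}\}$, for a constant $c>0$ small enough that $\varepsilon$ is below the separation.

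Place the at most $N$ distinguished arms at distinct points, and place all other arms at one further point. The hard distribution then belongs to $\mathcal P_\zeta$, and $\bar R\ge\varepsilon T/8$. ∎
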